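\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dtv}{d_{\rm TV}}

\title{Three's Company: Sharpening the L-lag Coupling Bound\\ via a Ladder of Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L-lag coupling turns the meeting time of two Markov chains into a bound on the total variation error of an MCMC sampler. Craiu and Meng lowered this bound by control variates, and asked whether theirs is the best possible without further conditions. It is not. Coupling a third chain to the second, a fourth to the third, and so on, we obtain a bound that exceeds neither theirs nor one, and that can be estimated without bias in finite time. It can be exact and nearly zero while the Craiu--Meng bound is nearly vacuous at every lag. The construction also gives a better bound that requires no additional simulation. We complement both bounds with lower bounds. The first is optimal given the distribution of all the truncated meeting times. The second reduces a nonvacuous Craiu--Meng bound by a factor that can approach $1-1/e$, and no bound using the same information achieves a smaller factor.
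\end{abstract}

\section{If Two Chains Are Good, Why Stop at Two?}

\subsection{L-lag Coupling -- An Error Bound for Free?}

Building on \citet{GR}, \citet{JOA} removed the initialization bias of Markov chain Monte Carlo (MCMC) by coupling a chain with a delayed copy of itself. The same simulation also bounds the distance to stationarity, an idea that \citet{BJV} developed as follows.

Let $P$ be a Markov kernel on a standard Borel space, with target $\pi$, and let $\pi_t=\pi_0P^t$. Draw $X_0$ and $Y_0$ independently from $\pi_0$, and advance $X$ alone for $L\ge1$ steps. From then on, move $(X_{t+L},Y_t)$ by a kernel $\bar P$ that couples $P$ with itself. Let $\tau=\inf\{t>L:X_t=Y_{t-L}\}$. We call this a \emph{coupled sampler} if
\begin{itemize}
\item[(A)] $\pi_t(h)\to\pi(h)$ for every bounded measurable $h$;
\item[(B)] $\E[\tau]<\infty$;
\item[(C)] equal states remain equal under $\bar P$.
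\end{itemize}
These are the conditions of \citet{BJV}, with (B) in place of their geometric tail assumption. Our upper bounds use (C) only in their form, namely $X_t=Y_{t-L}$ for $t\ge\tau$.

Fix $k\ge1$. The truncated meeting time $J=J_{k,L}=\max\{0,\lceil(\tau-L-k)/L\rceil\}$ satisfies
\begin{equation}\label{J}
\{J\ge j\}=\{X_{k+jL}\ne Y_{k+(j-1)L}\},\qquad j\ge1 .
\end{equation}
The triangle inequality then gives the bound of \citet{BJV},
\[
\dtv(\pi_k,\pi)=\sup_A|\pi_k(A)-\pi(A)|\le\E[J].
\]

\subsection{Control Variates -- The Last Word?}

By subtracting multiples of the mean-zero terms $h(X_t)-h(Y_t)$ from the unbiased estimator, \citet{CM} replaced $\E[J]$ with
\begin{align}
B_{k,L}&=\sum_{j\ge1}\min\{\Pr(J\ge j),\Pr(J\le j)\}\nonumber\\
&=\Pr(J>0)+\sum_{j\ge1}\min\{\Pr(J>j),\Pr(J<j)\}\ \le\ \E[J].\label{B}
\end{align}
Their Theorem~1 expresses $B_{k,L}$ through the median of $J$, and their last section asks whether it can be improved without further conditions.

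In their Ising example, they saw a gain only where both bounds exceed one. This is no accident. If $\Pr(J>1)\le\Pr(J=0)$, each minimum in \eqref{B} equals its first argument, and $B_{k,L}=\E[J]$. Otherwise, $B_{k,L}\ge\Pr(J>0)+\Pr(J=0)=1$. Hence
\begin{equation}\label{same}
\min\{1,B_{k,L}\}=\min\{1,\E[J]\}.
\end{equation}
The real task is therefore to beat $\E[J]$ when it is below one.

We know of no earlier result that does so under (A)--(C); see \citet{AJ} for a review. Recent work has taken other directions. \citet{CD} bound $f$-divergences asymptotically in the number of chains, using importance weights. \citet{Phan} couple many unlagged chains for diagnostics in the style of \citet{Johnson}, which involve the overlap of $\pi_0$ and $\pi$. \citet{PP} analyze the lagged estimator under contractivity. These approaches use inputs or assumptions that we do not, and we claim no ordering between their bounds and ours.

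\subsection{A Ladder of Chains -- A Way Further Down?}

Because $Y$ has the same law as $X$, it can in turn lead a third chain, started $L$ steps later. Repeating this produces a \emph{ladder} of chains, with a stationary sequence $J_1=J,J_2,J_3,\ldots$ of truncated meeting times. One extra rung already gives
\[
\dtv(\pi_k,\pi)\le\Pr(J>0)+\E[(J_1-J_2-1)_+],
\]
where $a_+=\max\{a,0\}$. It turns out that $B_{k,L}$ is exactly the value of the right-hand side under the least favorable dependence between $J_1$ and $J_2$. The whole ladder gives a still smaller bound. Moreover, a newborn chain knows nothing about the past, and this independence gives an improvement even when the ladder is never simulated.

Several ingredients have a history. \citet[Section~5]{BJV} suggested combining lags with more than two chains. Chains started at staggered times and driven by common random numbers appear in \citet{PW} and \citet{Neal}, and composing pairwise couplings is the basis of path coupling \citep{BD}. Our three-chain bound applies the union inequality of \citet{Hunter} and \citet{Worsley} along a path. The induction in Theorem~\ref{th:free} is adapted from the local lemma \citep{EL,Shearer}. Our contributions are the resulting bounds, their estimation, and their optimality.

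Section~\ref{sec:theory} derives the bounds and determines how sharp they are. Section~\ref{sec:est} gives the algorithms, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} describes what remains open.

\section{Theoretical Gains from Adding Rungs}\label{sec:theory}

\subsection{The Ladder: One Coupling, Used Repeatedly}

Write a step from $x$ as $F(x,V)$, where the \emph{record} $V$ is drawn from a kernel $G(x,\cdot)$. Write a coupled step from $(x,y)$ as $(F(x,V),F(y,W))$, where $V\sim G(x,\cdot)$ and then $W\sim K(x,y,V;\cdot)$, with $W\sim G(y,\cdot)$ marginally. This is no restriction: we may always let the record be the next state, and obtain $K$ by disintegrating $\bar P$. In practice the record might be a Metropolis proposal together with its acceptance uniform. For common random numbers, $W=V$.

Chain $i\ge0$ is born at \emph{date} $iL$, from an independent draw $X^i_0\sim\pi_0$. Its state at age $t$, which is date $iL+t$, is $X^i_t$. We set $X^i_{t+1}=F(X^i_t,V^i_{t+1})$, where
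\begin{equation}\label{ladder}
V^0_{t+1}\sim G(X^0_t,\cdot),\qquad
V^i_{t+1}\sim K(X^{i-1}_{t+L},X^i_t,V^{i-1}_{t+L+1};\cdot),\quad i\ge1 .
\end{equation}
Each record $V^i_{t+1}$ is generated from its own uniform variable, dated $iL+t+1$.

\begin{lemma}\label{lem}
The pair $(X^0,X^1)$ has the law of $(X,Y)$. For every $m\ge1$, the sequence $(X^m,X^{m+1},\ldots)$
\begin{itemize}
\item[(a)] has the law of $(X^0,X^1,\ldots)$, and
\item[(b)] is independent of the states of chains $0,\ldots,m-1$ up to date $mL$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal F_s$ be generated by the initial states and uniforms dated at most $s$. We claim that, for $s=iL+t$, the conditional law of $V^i_{t+1}$ given $\mathcal F_s$ is $G(X^i_t,\cdot)$. This is clear for $i=0$. If it holds for chain $i-1$, then, given $\mathcal F_s$, the pair $(V^{i-1}_{t+L+1},V^i_{t+1})$ is distributed as $(V,W)$ in a coupled step from $(X^{i-1}_{t+L},X^i_t)$. The marginal law of $W$ gives the claim for chain $i$. The case $i=1$ also identifies the law of $(X^0,X^1)$.

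Thus, given $\mathcal F_{mL}$, chain $m$ and its records form an ordinary run started at $X^m_0$. This starting point has law $\pi_0$ and is independent of chains $0,\ldots,m-1$. Hence chain $m$ with its records has the same law as chain $0$ with its records, and is independent of the states in (b). Each later chain is obtained from its predecessor by the same rule, using fresh independent inputs. Both assertions follow.
\end{proof}

We identify $(X,Y)$ with $(X^0,X^1)$, and let $J_i$ be the value of $J_{k,L}$ for the pair $(X^{i-1},X^i)$. By Lemma~\ref{lem}(a), $(J_i)_{i\ge1}$ is stationary.

\subsection{Deriving the Ladder Bound}

By \eqref{J}, the probability that chains $0,\ldots,n$ all agree at date $k+nL$ is
\begin{equation}\label{v}
v_n=\Pr\big(X^0_{k+nL}=X^1_{k+(n-1)L}=\cdots=X^n_k\big)=\Pr(J_i\le n-i,\ 1\le i\le n).
\end{equation}
Put $v_n=1$ for $n\le0$. Let $A_n=\{J_i\le n-i,\ 2\le i\le n\}$, with $A_1$ the sure event. Stationarity gives $\Pr(A_n)=v_{n-1}$, and therefore
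\begin{equation}\label{diff}
v_{n-1}-v_n=\Pr(\{J_1\ge n\}\cap A_n),\qquad n\ge1 .
\end{equation}
In particular, $v_n$ is nonincreasing. Define
\[
R_{k,L}=1-\lim_{n\to\infty}v_n,\qquad N=\sum_{n=1}^{J_1}1_{A_n},\qquad
T_{k,L}=\Pr(J>0)+\E[(J_1-J_2-1)_+].
\]
Although $R_{k,L}$ involves infinitely many chains, $N$ involves only finitely many.

\begin{theorem}\label{th:ladder}
For every coupled sampler and every $k\ge1$,
\begin{equation}\label{main}
\dtv(\pi_k,\pi)\ \le\ R_{k,L}=\E[N]\ \le\ T_{k,L}\ \le\ B_{k,L}.
\end{equation}
Moreover, $R_{k,L}\le1$ and $1_{\{J>0\}}\le N\le J$. The bound $B_{k,L}$ is the maximum of the expression defining $T_{k,L}$ over all joint laws of $(J_1,J_2)$ with the given marginals.
\end{theorem}

\begin{proof}
Since $X^0_{k+nL}\sim\pi_{k+nL}$ and $X^n_k\sim\pi_k$, \eqref{v} gives $|\pi_{k+nL}(A)-\pi_k(A)|\le1-v_n$ for every measurable $A$. Letting $n\to\infty$ and using (A) proves the first inequality. Summing \eqref{diff} gives $R_{k,L}=\E[N]$. The statements $R_{k,L}\le1$ and $1_{\{J>0\}}\le N\le J$ follow from the definitions.

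For $n\ge2$, the event $A_n$ requires $n\ge J_2+2$. Hence $N\le1_{\{J_1>0\}}+(J_1-J_2-1)_+$, which gives $R_{k,L}\le T_{k,L}$. Finally,
\[
\E[(J_1-J_2-1)_+]=\sum_{j\ge1}\Pr(J_2<j<J_1)\le\sum_{j\ge1}\min\{\Pr(J>j),\Pr(J<j)\},
\]
so $T_{k,L}\le B_{k,L}$ by \eqref{B}. Equality holds for the antithetic pair $(Q(U),Q(1-U))$, where $Q$ is the quantile function of $J$ and $U$ is uniform, because then $\{J_1>j\}$ and $\{J_2<j\}$ are nested for each $j$.
\end{proof}

\begin{remark}
The bound $T_{k,L}$ also comes from a control variate, but one whose coefficients depend on the chains. For $0\le h\le1$, consider the usual unbiased estimator
\[
H=h(X_k)+\sum_{j=1}^{J_1}[h(X_{k+jL})-h(Y_{k+(j-1)L})].
\]
By Lemma~\ref{lem}(a), $\Delta=\sum_{j=1}^{J_1}h(X_{k+jL})-\sum_{j=1}^{J_2}h(Y_{k+jL})$ has mean zero, and
\[
H-\Delta-h(X_k)=\sum_{j=1}^{J_2}h(Y_{k+jL})-\sum_{j=0}^{J_1-1}h(Y_{k+jL}).
\]
The expected number of negative terms that survive cancellation is $T_{k,L}$. In \citet{CM}, the coefficients must be independent of $(X,Y)$.
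\end{remark}

\subsection{Gaining without Simulating the Ladder}

So far we have used only stationarity. The independence in Lemma~\ref{lem}(b) lets us bound $R_{k,L}$ using just $k$, $L$, and the law of $J$. Let $D=\lceil k/L\rceil$, put $z_n=1$ for $n\le0$, and define
\begin{equation}\label{z}
z_n=\Big[z_{n-1}-\min_{1\le r\le n}\Pr(J\ge r)\,z_{n-r-D}\Big]_+,\qquad C_{k,L}=1-\lim_{n\to\infty}z_n .
\end{equation}

\begin{theorem}\label{th:free}
For every coupled sampler and every $k\ge1$,
\begin{equation}\label{free}
\dtv(\pi_k,\pi)\le R_{k,L}\le C_{k,L}\le\min\{1,B_{k,L}\}.
\end{equation}
If $x\in[0,1)$ satisfies $x(1-x)^D\ge\Pr(J>0)$, then
\begin{equation}\label{closed}
C_{k,L}\le1-(1-x)^n+\E[(J-n)_+]\qquad\text{for every }n\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $1\le r\le n$, and let $m=r+D\ge2$. By \eqref{J}, the event $\{J_1\ge r\}$ is determined by chains $0$ and $1$ at date $k+rL\le mL$. By Lemma~\ref{lem}(b), it is independent of $(J_i)_{i>m}$. Enlarging the event in \eqref{diff} and using stationarity, we obtain
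\begin{equation}\label{key}
v_{n-1}-v_n\le\Pr(J_1\ge r;\ J_i\le n-i,\ m<i\le n)=\Pr(J\ge r)\,v_{n-r-D}.
\end{equation}

We show by induction that $v_n/z_n$ is nondecreasing as long as $z_n>0$. Suppose that $n\ge1$, that $z_n>0$, and that the ratio is nondecreasing up to index $n-1$. Let $\gamma=v_{n-1}/z_{n-1}$, and let $r$ attain the minimum in \eqref{z}. Then $v_{n-r-D}\le\gamma z_{n-r-D}$, so \eqref{key} yields
\[
v_n\ge\gamma\,[z_{n-1}-\Pr(J\ge r)z_{n-r-D}]=\gamma z_n .
\]
The ratio starts at one, so $v_n\ge z_n$ for all $n$, trivially so when $z_n=0$. Thus $R_{k,L}\le C_{k,L}$.

Taking $r=n$ in \eqref{z} gives
\begin{equation}\label{step}
z_{n-1}-z_n\le\Pr(J\ge n).
\end{equation}
Hence $C_{k,L}\le\min\{1,\E[J]\}$, and \eqref{free} follows from \eqref{same} and Theorem~\ref{th:ladder}.

For \eqref{closed}, suppose that $z_j\ge(1-x)z_{j-1}$ for all $j<n$, as is true when $n=1$. Taking $r=1$ gives
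\[
z_n\ge z_{n-1}-x(1-x)^Dz_{n-1-D}\ge(1-x)z_{n-1}.
\]
By induction, $z_n\ge(1-x)^n$. Summing \eqref{step} over the indices above $n$ finishes the proof.
\end{proof}

The proofs also tell us precisely when the gains are strict.

\begin{theorem}\label{th:iff}
Suppose that $B_{k,L}<1$. Then
\begin{itemize}
\item[(a)] $R_{k,L}<B_{k,L}$ if and only if $\Pr(J_1\ge n,\ J_n>0)>0$ for some $n\ge2$;
\item[(b)] $C_{k,L}<B_{k,L}$ if and only if, for some $r,m\ge1$,
\begin{equation}\label{strict}
\Pr(J\ge r+m+D)>\Pr(J\ge r)\,\big(1-\E[\min\{J,m\}]\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{same}, $B_{k,L}=\E[J]$. The event $A_n$ forces $J_n=0$ when $n\ge2$, and it is implied by $J_2=\cdots=J_n=0$. So $N=J_1$ exactly when $J_n=0$ for all $2\le n\le J_1$. This proves (a).

By \eqref{step}, $C_{k,L}=\E[J]$ exactly when $z_n=1-\E[\min\{J,n\}]$ for all $n\ge0$. This positive sequence solves \eqref{z} exactly when $r=n$ always attains the minimum. An index $r\ge n-D$ gives the value $\Pr(J\ge r)\ge\Pr(J\ge n)$. An index $r=n-m-D$ with $m\ge1$ gives a value below $\Pr(J\ge n)$ exactly when \eqref{strict} holds.
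\end{proof}

\begin{remark}
Theorem~\ref{th:free} needs the independent (or deterministic) starting points used by \citet{BJV}. Consider the chain $x\mapsto(x-1)_+$, with $X_0$ uniform on $\{2,\ldots,n+1\}$. Set $Y_0=X_0-1$, except that $Y_0=n+1$ when $X_0=2$. Then $J_{1,1}$ is $n$ with probability $1/n$ and zero otherwise, so \eqref{closed} is below one for large $n$. Yet $\dtv(\pi_1,\pi)=1$.
\end{remark}

\subsection{Understanding How Sharp the Bounds Are}

Whether a bound is best possible depends on what it is allowed to use. We consider three kinds of information, and call a bound \emph{valid} if it holds for all coupled samplers.

\begin{theorem}\label{th:sharp}
Let $\mu$ be a law on $\{0,1,\ldots\}$ with finite mean $\lambda>0$, and let $B(\mu)$ be the value of \eqref{B} when $J\sim\mu$.
\begin{itemize}
\item[(a)] For all $k,L\ge1$, there is a coupled sampler with $J_{k,L}\sim\mu$ and
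\begin{equation}\label{lower}
\dtv(\pi_k,\pi)=1-\prod_{j\ge0}\Pr(J\le j)\ge(1-1/e)\min\{1,B(\mu)\}.
\end{equation}
Thus no valid bound depending only on $(k,L,\mu)$ is below the right-hand side. For every $k$ and $L$, the infimum of $C_{k,L}/\min\{1,B(\mu)\}$ over $\mu$ equals $1-1/e$.
\item[(b)] The smallest valid bound depending only on $\mu$, and not on $(k,L)$, is $\min\{1,B(\mu)\}$.
\item[(c)] The smallest valid bound depending only on the law of $(J_1,J_2,\ldots)$ is $R_{k,L}$. More precisely, for every coupled sampler and $k\ge1$, there is a coupled sampler with lag one which, at iteration $D=\lceil k/L\rceil$, has the same law of $(J_1,J_2,\ldots)$ and total variation error exactly $R_{k,L}$.
\end{itemize}
\end{theorem}

Since $\tau\le k+(J+1)L$, the samplers constructed below have geometric meeting-time tails whenever $J$ does. Nothing is therefore owed to the relaxation in (B).

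\begin{proof}
\emph{A queue for (a) and (b).} Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d.\ marks, and let $S_i=\phi(\xi_i,\ldots,\xi_{i+k})$ be nonnegative integer service times with finite mean. A state is a pair $(w,c)$, where $w$ is a list of at most $k$ marks and $c=(c_0,c_1,\ldots)$ is a sequence of nonnegative integers. In one step, we append a fresh mark to $w$. If $w$ now has $k+1$ marks, we put $s=\phi(w)$ and delete the oldest mark; otherwise, we put $s=0$. We then replace $c$ by $(s,(c_0-1)_+,(c_1-1)_+,\ldots)$. The chain starts with an empty list and $c=0$, and coupled chains use the same mark.

A chain that has read $\xi_{b+1},\ldots,\xi_t$, with $t\ge b+k$, is in the state
\begin{equation}\label{queue}
w=(\xi_{t-k+1},\ldots,\xi_t),\qquad c_a=(S_{t-k-a}-a)_+\,1_{\{t-k-a>b\}}.
\end{equation}
The choices $b=0$ and $b=-L$ give $Y_t$ and $X_{t+L}$, respectively. The choice $b=-\infty$ gives a stationary chain, whose marginal law we call $\pi$. For $t\ge k$, the stationary chain differs from $Y_t$ with probability at most $\sum_{a\ge t-k}\Pr(S_0>a)\to0$, so (A) holds. At $t=k$, the state $Y_k$ has $c=0$, and the stationary state differs from it exactly when its own $c$ is nonzero. Together with \eqref{J} and \eqref{queue}, this gives
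\begin{align}
\dtv(\pi_k,\pi)&=\Pr(S_{-a}>a\text{ for some }a\ge0),\label{qtv}\\
\{J\le j\}&=\{S_{-r}\le jL+r,\ 0\le r<L\},\qquad j\ge0.\label{qJ}
\end{align}
Condition (B) follows from \eqref{qJ}, and (C) is clear.

\emph{Proof of (a).} Take the $S_i$ i.i.d., with $\Pr(S_i\le a)=\mu(\{0,\ldots,\lfloor a/L\rfloor\})^{1/L}$. Their mean is at most $L\lambda$. By \eqref{qJ}, $J\sim\mu$, and \eqref{qtv} gives the equality in \eqref{lower}. The product is at most $e^{-\lambda}$. Also, $1-e^{-\lambda}\ge(1-1/e)\min\{1,\lambda\}$, so \eqref{same} completes \eqref{lower}.

Because $C_{k,L}$ is valid, the infimum is at least $1-1/e$. Now let $\mu$ put mass $1/n$ at $n$ and the rest at zero, so that $\min\{1,B(\mu)\}=1$. For any $\epsilon>0$, the value $x=(1+\epsilon)/n$ is admissible in \eqref{closed} for large $n$. Hence $\limsup_nC_{k,L}\le1-e^{-1-\epsilon}$, and we let $\epsilon\to0$.

\emph{Proof of (b).} Validity follows from \eqref{free}. For the converse, we first construct a stationary sequence $(\zeta_t)_{t\in\mathbb Z}$ with marginal law $\mu$ and
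\begin{equation}\label{cover}
\Pr(\zeta_{-a}>a\text{ for some }a\ge0)\ge\min\{1,\lambda\}.
\end{equation}

Suppose that $\lambda\le1$, and put $\alpha=1-\lambda+\sum_{j\ge1}\mu_j>0$. Let a Markov chain $g$ move from $j\ge2$ to $j-1$. From $0$ or $1$, let it move to $j\ge1$ with probability $\mu_j/\alpha$, and otherwise to $0$. The law $\nu_0=1-\lambda$, $\nu_j=\sum_{i\ge j}\mu_i$ is invariant, because $\nu_0+\nu_1=\alpha$ and $\nu_j=\nu_{j+1}+\mu_j$ for $j\ge1$. Take $g$ stationary with this law. Then $\zeta_t=g_t1_{\{g_{t-1}\le1\}}$ has law $\mu$. Almost surely there is a least $a\ge0$ with $g_{-a-1}\le1$, since otherwise $g_{-a}=g_0+a$ for all $a$, an event of probability zero by stationarity. For this $a$, we have $\zeta_{-a}=g_0+a$. As $\Pr(g_0\ge1)=\lambda$, \eqref{cover} follows.

If $\lambda>1$, apply the construction to $\mu^\circ=\lambda^{-1}\mu+(1-\lambda^{-1})\delta_0$. Then independently replace each zero by $j\ge1$ with probability $(\mu_j-\mu_j^\circ)/\mu_0^\circ$. This restores the law $\mu$ and preserves \eqref{cover}.

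We now use a standard marker device to imitate $\zeta$ by service times. Take $L=1$ and $\xi_t=(U_t,\zeta^t)$, where $U_t$ is uniform and $\zeta^t$ is an independent copy of the whole sequence $\zeta$. Let $m(i)$ minimize $U_t$ over $i\le t\le i+k$, and set $S_i=\zeta^{m(i)}_{i-m(i)}$. By \eqref{qJ}, $J=S_0\sim\mu$.

Fix $n\le k$. With probability $(k-n+1)/(k+n+1)$, the smallest of $U_{-n},\ldots,U_k$ has its index in $\{0,\ldots,k-n\}$. Given this event, $m(-n)=\cdots=m(0)$, so $(S_{-n},\ldots,S_0)$ has the law of $(\zeta_{-n},\ldots,\zeta_0)$. By \eqref{qtv},
\[
\dtv(\pi_k,\pi)\ge\frac{k-n+1}{k+n+1}\,\Pr(\zeta_{-a}>a\text{ for some }0\le a\le n).
\]
Let $k\to\infty$ and then $n\to\infty$, and apply \eqref{cover} and \eqref{same}.

\emph{Proof of (c).} We make the ladder itself into a sampler. Write $k=\ell+(D-1)L$, with $1\le\ell\le L$. For $t\ge1$, list chains $t-1,\ldots,0$ at date $\ell+(t-1)L$, and pad the list by repeating its last entry:
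\[
Z_t=\big(X^{t-1}_\ell,\ X^{t-2}_{\ell+L},\ \ldots,\ X^0_{\ell+(t-1)L},\ X^0_{\ell+(t-1)L},\ \ldots\big).
\]
Let $Z_0=*$ be an extra state. For a sequence $u=(u_1,u_2,\ldots)$, put $\Gamma_tu=(u_1,\ldots,u_t,u_t,\ldots)$ and $\Gamma_0u=*$.

Let $M_0=\pi_\ell$. For $t\ge1$, let $M_t$ be the following kernel from $t$ states to $t+1$ states, listed youngest first. Run \eqref{ladder} for $L$ steps from the given states, with the oldest chain drawing from $G$ and a new chain born after $L-\ell$ steps. The unpadded lists are Markov with these kernels. For every input, we have two properties.
\begin{itemize}
\item[(i)] The first $t$ outputs of $M_t(u_1,\ldots,u_t)$ have law $M_{t-1}(u_1,\ldots,u_{t-1})$. Indeed, as in Lemma~\ref{lem}, each record of the second-oldest chain has conditional law $G$ given the past.
\item[(ii)] If inputs $a$ and $a+1$ are equal, then so are outputs $a+1$ and $a+2$, by (C).
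\end{itemize}
For an eventually constant $u$, let $P^\star(u,\cdot)$ be the law of the padded output of $M_t(u_1,\ldots,u_t)$, for any $t$ with $\Gamma_tu=u$. By (i) and (ii), the choice of $t$ is irrelevant. From $*$, use $M_0$. Then $Z$ is a homogeneous Markov chain with kernel $P^\star$.

Couple $P^\star$ with itself as follows, taking the next state as the record. From $(u,\Gamma_tu)$ with $u\ne*$, draw $u'\sim P^\star(u,\cdot)$ and move to $(u',\Gamma_{t+1}u')$. By (i), this is a coupling. By (ii), it is unambiguous when several $t$ represent the same pair, and it keeps equal states equal. From $(*,*)$, move identically, and from all other pairs, move independently.

Build the lag-one ladder of this sampler, with $Z$ as chain $0$. By induction, its chain $i$ at age $t$ is $\Gamma_tZ_{t+i}$. Let $J^\star_i$ be its truncated meeting times at iteration $D$. By \eqref{J}, $J_i^\star\ge j$ exactly when entries $D+j$ and $D+j-1$ of $Z_{D+j-1+i}$ differ. These entries are $X^{i-1}_{k+jL}$ and $X^i_{k+(j-1)L}$. Hence $J_i^\star=J_i$ for all $i$, and (B) holds.

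Let $\pi_t^\star$ be the law of $Z_t$. The distances $\dtv(\pi^\star_{D+j-1},\pi^\star_{D+j})\le\Pr(J\ge j)$ are summable. So $\pi_t^\star$ converges in total variation to an invariant law $\pi^\star$, which gives (A). Finally, the set $A=\{u:\Gamma_Du=u\}$ has $\pi^\star_{D+n}(A)=v_n$ for all $n\ge0$, by \eqref{v}. Therefore $\dtv(\pi^\star_D,\pi^\star)\ge1-\lim_nv_n=R_{k,L}$. Theorem~\ref{th:ladder}, applied to the new sampler, gives the reverse inequality.
\end{proof}

\section{Estimating the Bounds in Practice}\label{sec:est}

\subsection{An Unbiased Estimator of the Ladder Bound}

Simulating \eqref{ladder} requires drawing one chain's move given its partner's. Common random numbers, reflection couplings, and the usual rejection-based maximal coupling are all implemented in this way.

\begin{algo}[One draw of $N$]\label{alg}\leavevmode
\begin{enumerate}
\item Run the L-lag coupling, keep the records of $Y$, and compute $J$. Set $N=1_{\{J>0\}}$ and $M=0$.
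\item For $n=2,\ldots,J$, generate chain $n$ up to date $k+JL$. If it has not met chain $n-1$ by then, go to Step~3. Otherwise, set $M=\max\{M,n+J_n\}$, and add one to $N$ if $M\le n$.
\item Return $N$.
\end{enumerate}
\end{algo}

The early exit is correct because $J_n>J-n$ rules out $A_n,\ldots,A_J$. Averages of independent draws of $N$ estimate $R_{k,L}$ without bias, and $\E[N^2]\le\E[J^2]$. The original run never needs extending, because $k+JL<\tau$ when $J\ge1$. The extra work is at most $(J-1)_+\tau$ single-chain updates. When $\tau$ has a geometric tail, its expectation decays geometrically in $k$.

\subsection{Reusing Existing Meeting Times}

If only independent copies of $\tau$ are available, we can run \eqref{z} with the empirical law of $J$. The recursion is constant beyond the largest observed $J$. The resulting estimator of $C_{k,L}$ need not be unbiased, but it is strongly consistent. Indeed, each $z_n$ is a continuous function of finitely many tail probabilities, and \eqref{step} gives $0\le z_n-\lim_mz_m\le\E[(J-n)_+]$ under both the true and the empirical law. We apply the strong law of large numbers for fixed $n$, and then let $n\to\infty$.

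\section{Examples with Exact Answers}\label{sec:ex}

\subsection{A Gain from the Same Data: Rare Long Excursions}

Suppose that $k\le L$, and that $J$ is $10$ with probability $0.09$ and zero otherwise. Then $B_{k,L}=\E[J]=0.9$. For $1\le n\le10$, \eqref{z} reads $z_n=z_{n-1}-0.09z_{n-2}$, with solution $z_n=(0.9^{n+2}-0.1^{n+2})/0.8$. Hence $C_{k,L}=1-z_{10}\approx0.647$. By \eqref{lower}, no valid bound using the same information can be below $1-0.91^{10}\approx0.611$.

\subsection{Removing the Lag Factor: The Geometric Case and a Gibbs Sampler}\label{sec:geo}

Let $P(x,\cdot)=q\delta_x+p\pi$, with $0<p<1$ and $q=1-p$. Let $\pi_0$ be atomless, and let coupled chains share the coin and the draw from $\pi$. A pair meets exactly at the first refresh after the younger chain is born, so $\E[J]=q^k/(1-q^L)$. If chains $1$ and $2$ have met by some date, then so have chains $0$ and $1$. Thus $J_1\le J_2+1$, which gives
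\[
N=1_{\{J>0\}},\qquad R_{k,L}=T_{k,L}=q^k\quad\text{for every }L.
\]
This is the exact error when $\pi_0$ and $\pi$ are mutually singular.

The same argument applies to the random-scan Gibbs sampler for a product target in $d$ dimensions, with common updates and atomless initial marginals. A pair meets exactly when every coordinate has been updated since the younger chain's birth. With $\kappa$ the coupon-collector time, we get $R_{k,L}=\Pr(\kappa>k)\le de^{-k/d}$. This bound is exact when each initial marginal is singular with respect to its target. In contrast, a missing coordinate takes $d$ steps on average to be selected, so
\[
\E[J]\ge\frac{\E[(\kappa-k)_+]}{L}\ge\frac dL\,R_{k,L}.
\]
By \eqref{same}, the ladder gains a factor of at least $d/L$ whenever $B_{k,L}<1$.

\subsection{A Gain That No Lag Can Match: A Renewal Chain}

In the last two examples, a large $L$ would recover most of the gain. This is not always so. Consider states $(a,c)$, with starting point $(0,0)$. With probability $p$, the chain jumps to $(1,1)$, and otherwise it moves to $(a+1,c)$. Two chains share their coin when their values of $a$ differ by at most one, and use independent coins otherwise. They meet with probability at least $p^2$ at each step. A jump erases the past, and $\pi(c=0)=0$, so $\dtv(\pi_k,\pi)=q^k$.

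When $L=1$, each chain has $a=1$ when its successor is born with $a=0$. All chains of the ladder therefore share one coin forever. As in Section~\ref{sec:geo}, $R_{k,1}=q^k$ and $\E[J_{k,1}]=q^k/p$.

When $L\ge2$, the coins are independent until the gap in $a$ is first at most one. For this to happen within $k$ joint steps, one of two events must occur. Either $X$ jumps at its step $L$, $L+1$, or $L+2$; or, for some $t\le k$, one chain jumps at joint step $t$ and the other at joint step $t$ or $t-1$. Hence
\[
B_{k,L}\ge\Pr(J_{k,L}>0)\ge1-3p-3kp^2,\qquad L\ge2 .
\]

Take $k=\lfloor\log p/\log q\rfloor$, so that $p\le q^k<p/q$. Then $B_{k,1}\ge1$ by \eqref{same}, and $kp^2\to0$ as $p\to0$. Consequently,
\[
R_{k,1}=\dtv(\pi_k,\pi)\to0,\qquad\text{whereas}\qquad\inf_{L\ge1}\min\{1,B_{k,L}\}\to1 .
\]
For $p=0.001$ and $k=6904$, the ladder bound equals the exact error of about $0.001$, while $B_{k,L}>0.97$ at every lag.

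\section{Is Anything Left to Gain?}\label{sec:end}

The Craiu--Meng bound, capped at one, is optimal if we retain only the law of $J$. It stops being optimal once we also remember $k$ and $L$, and a single extra chain can improve it by an arbitrarily large factor.

Two questions remain. First, for a particular $(k,L,\mu)$, the best bound lies between the product expression in \eqref{lower} and $C_{k,L}$. We have found the largest possible relative gain, but not the best bound for each individual law. Second, $R_{k,L}\ge\Pr(J>0)$ always holds. The ladder thus gains little when $J$ rarely exceeds one, and it cannot repair a coupling that meets too slowly. At lag one, Theorem~\ref{th:sharp}(c) shows that any further general improvement must use more than the truncated meeting times. The states that the chains visit, and the transition densities when they are known, are natural places to look.

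\begin{thebibliography}{99}

\bibitem[Atchad\'e and Jacob(2024)]{AJ}
Atchad\'e, Y.~F. and Jacob, P.~E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

\bibitem[Biswas et~al.(2019)]{BJV}
Biswas, N., Jacob, P.~E. and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. In \emph{Advances in Neural Information Processing Systems}, 7389--7399.

\bibitem[Bubley and Dyer(1997)]{BD}
Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{Proc. 38th Symposium on Foundations of Computer Science}, 223--231.

\bibitem[Corenflos and Dau(2025)]{CD}
Corenflos, A. and Dau, H.-D. (2025). General coupling-based $f$-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.

\bibitem[Craiu and Meng(2022)]{CM}
Craiu, R.~V. and Meng, X.-L. (2022). Double happiness: enhancing the coupled gains of L-lag coupling via control variates. \emph{Statistica Sinica} \textbf{32}, 1745--1766. arXiv:2008.12662.

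\bibitem[Erd\H{o}s and Lov\'asz(1975)]{EL}
Erd\H{o}s, P. and Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 609--627. North-Holland.

\bibitem[Glynn and Rhee(2014)]{GR}
Glynn, P.~W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.} \textbf{51A}, 377--389.

\bibitem[Hunter(1976)]{Hunter}
Hunter, D. (1976). An upper bound for the probability of a union. \emph{J. Appl. Probab.} \textbf{13}, 597--603.

\bibitem[Jacob et~al.(2020)]{JOA}
Jacob, P.~E., O'Leary, J. and Atchad\'e, Y.~F. (2020). Unbiased Markov chain Monte Carlo methods with couplings (with discussion). \emph{J. Roy. Statist. Soc. B} \textbf{82}, 543--600.

\bibitem[Johnson(1996)]{Johnson}
Johnson, V.~E. (1996). Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. \emph{J. Amer. Statist. Assoc.} \textbf{91}, 154--166.

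\bibitem[Neal(1999)]{Neal}
Neal, R.~M. (1999). Circularly-coupled Markov chain sampling. Technical report, University of Toronto. arXiv:1711.04399.

\bibitem[Papp and Power(2026)]{PP}
Papp, T.~P. and Power, S. (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.

\bibitem[Phan et~al.(2026)]{Phan}
Phan, B., Flamich, G., Khisti, A. and Asoodeh, S. (2026). Multi-marginal couplings for Metropolis--Hastings. arXiv:2605.12807.

\bibitem[Propp and Wilson(1996)]{PW}
Propp, J.~G. and Wilson, D.~B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures and Algorithms} \textbf{9}, 223--252.

\bibitem[Shearer(1985)]{Shearer}
Shearer, J.~B. (1985). On a problem of Spencer. \emph{Combinatorica} \textbf{5}, 241--245.

\bibitem[Worsley(1982)]{Worsley}
Worsley, K.~J. (1982). An improved Bonferroni inequality and applications. \emph{Biometrika} \textbf{69}, 297--302.

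\end{thebibliography}
\end{document}
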